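# The Asymptotic Approximation Threshold of Feasible Interval Constrained Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *interval constrained coloring*, the positions $1,\dots,n$ must be colored with $k$ colors so that each of several intervals contains a prescribed number of positions of each color. The problem models the evaluation of hydrogen-deuterium exchange experiments on proteins. For feasible instances, the published guarantee satisfies about a $1/(k-1)!$ fraction of the intervals, and the published hardness result excludes only fractions close to one.

We determine the asymptotic threshold, including its leading constant. For every $\epsilon>0$ and every sufficiently large fixed $k$, it is NP-hard to satisfy more than a $(1+\epsilon)\sqrt{6/(\pi k)}$ fraction of the intervals of a feasible instance. A short rounding argument attains $(1-o(1))\sqrt{6/(\pi k)}$. For instances that need not be feasible, we show under the Exponential Time Hypothesis that the exponent of the known $O(\sqrt{|\mathrm{OPT}|})$-approximation is optimal, already for two colors.

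## 1 Introduction

The rate at which a residue of a protein exchanges hydrogen for deuterium indicates how exposed it is to the solvent. A mass spectrometer does not observe single residues. It observes overlapping fragments of the protein, and for each fragment one learns how many residues fall into each class of exchange rates. Interval constrained coloring is the task of recovering the classes of the residues from these counts.

An instance consists of positions $[n]$, colors $[k]$, and a set $\mathcal I$ of intervals of $[n]$. Each $I\in\mathcal I$ has nonnegative integer requirements $r(I,c)$ with $\sum_c r(I,c)=|I|$. A coloring *satisfies* $I$ if it uses every color $c$ exactly $r(I,c)$ times in $I$. The instance is *feasible* if some coloring satisfies all intervals. In that case the polytope $\mathcal P$ defined by

$$\sum_{c\in[k]}x_{i,c}=1\quad(i\in[n]),\qquad \sum_{i\in I}x_{i,c}=r(I,c)\quad(I\in\mathcal I,\ c\in[k]),\qquad x\ge0$$

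is nonempty. We ask how many intervals an efficient algorithm can satisfy, both with and without the promise of feasibility.

### 1.1 Previous and Related Work

The problem and its polytope were introduced in [2], where the case $k=2$ was solved in polynomial time. Althaus, Canzar, Elbassioni, Karrenbauer and Mestre [1] proved that feasibility is NP-complete when $k$ is part of the input. They also rounded any point of $\mathcal P$ to a coloring that misses each requirement by at most one and satisfies each interval with probability at least

$$\gamma_k=\frac{k(k+1-H_{k-1})}{(k+1)!}\le\frac1{(k-1)!},$$

where $H_{k-1}$ is a harmonic number. Byrka, Karrenbauer and Sanità [5] proved NP-completeness for $k=3$. They further showed that, for some $\epsilon>0$, satisfying a $1-\epsilon$ fraction of a feasible instance is NP-hard. Parameterized algorithms appear in [13].

Without the promise, the problem is called MaxColoring. A quasi-polynomial scheme allowing multiplicative violations was given in [1]. Canzar, Elbassioni, Elmasry and Raman [6] gave an $O(\sqrt{|\mathrm{OPT}|})$-approximation for constant $k$, where OPT is a smallest optimal set of intervals. They also proved APX-hardness for $k=2$.

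### 1.2 Contributions of This Paper

Our main result is Theorem 2 in Section 3. For large fixed $k$, it is NP-hard to distinguish feasible instances from those in which at most a $(1+\epsilon)\sqrt{6/(\pi k)}$ fraction of the intervals can be satisfied. The reduction starts from ordinary Label Cover and uses neither weights nor repeated intervals.

Section 2 supplies the matching guarantee, which is the easy direction. Together the two results show that, unless P = NP, no polynomial-time method beats the rounding of $\mathcal P$ by more than a factor $1+o(1)$ as $k\to\infty$. We do not determine the threshold for small values such as $k=3$.

In Section 4 we assume the Exponential Time Hypothesis (ETH) and rule out an $|\mathrm{OPT}|^{1/2-\epsilon}$-approximation for MaxColoring with two colors. This holds even if the algorithm may miss the requirements by any fixed additive amount.

## 2 A $\sqrt{6/(\pi k)}$ Guarantee

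For $k\ge2$, let $\sigma_k$ be the density at $k/2$ of a sum of $k$ independent uniform variables $U_c\in[0,1]$. It is classical that

$$\sigma_k=\Pr\Big[\tfrac k2-1<\sum_{c<k}U_c\le\tfrac k2\Big]=\frac1\pi\int_{-\infty}^{\infty}\Big(\frac{\sin y}{y}\Big)^kdy=(1+o(1))\sqrt{\frac6{\pi k}}.$$

**Theorem 1.** *For fixed $k\ge2$, given an instance with $\mathcal P\ne\emptyset$, one can satisfy at least $\sigma_k|\mathcal I|$ intervals in polynomial time.*

*Proof.* Take $x\in\mathcal P$ and put $p_{i,c}=\sum_{j\le i}x_{j,c}$ for $0\le i\le n$. As in [1], we give each color a random offset. Choose $\alpha_1,\dots,\alpha_{k-1}$ independently and uniformly from $[0,1)$, and put $\alpha_k=k/2-\sum_{c<k}\alpha_c$. The vectors $N_i=\lfloor p_i+\alpha\rfloor$ are coordinatewise nondecreasing in $i$.

Call $i$ *good* if the coordinates of $N_i$ sum to $i$, that is, if the fractional parts of $p_i+\alpha$ sum to $k/2$. Their sum is always congruent to $k/2$ modulo one. Hence $i$ is good exactly when the first $k-1$ fractional parts have their sum in $(k/2-1,k/2]$. This has probability $\sigma_k$.

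For consecutive good indices $i<j$, color $(i,j]$ with the counts $N_j-N_i$. Color the remaining positions arbitrarily. If $I=(i,j]\in\mathcal I$, then $p_j-p_i=r(I,\cdot)$ is integral, so $N_j-N_i=r(I,\cdot)$. Whenever $i$ is good, $j$ is therefore good and $I$ is satisfied.

The vectors $N_i$ depend only on the cell containing $\alpha$ in an arrangement of $O(kn)$ hyperplanes in $[0,1)^{k-1}$. We try all cells. $\square$

**Remark.** We have $\sigma_3=3/4$, whereas $\gamma_3=5/16$. Unlike the rounding of [1], this one promises nothing about the unsatisfied intervals.

## 3 Hardness

**Theorem 2.** *For every $\epsilon>0$ there is a $k_0$ such that the following holds for each fixed $k\ge k_0$. It is NP-hard to distinguish feasible instances with $k$ colors from instances in which no coloring satisfies more than $(1+\epsilon)\sqrt{6/(\pi k)}\,|\mathcal I|$ intervals.*

We fix $0<\epsilon<1/2$ and prove the bound with the factor $(1+o(1))/(1-\epsilon)$, which suffices. We write $\mathrm e(x)=\exp(2\pi\mathrm ix)$, and $\|x\|$ denotes the distance from $x$ to the nearest integer. Note that $1-\cos2\pi x\ge8\|x\|^2$.

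The plan is as follows. A *state* puts one question to each color, and the sum of the $k$ correct answers is known. The prefix counts of a coloring give integer answers with that sum, and the intervals ask that a state always receive the same answers. We force each answer, apart from a few exceptions, to depend only on its own question. In the No case such answers carry a variance of about $1/12$ each, so their sum takes a given value with probability at most about $(2\pi k/12)^{-1/2}$. Finally, prefix counts cannot decrease, and this prevents the exceptional answers from correcting the sum.

### 3.1 A System of Equations

An *equation* has the form $v_1+\dots+v_\ell=b$, where $b\in\{0,1\}$ and the *slots* $v_a$ hold variables, possibly with repetition. There are two special variables $\mathbf 0$ and $\mathbf 1$. The *zero equation* is $\mathbf0+\dots+\mathbf0=0$.

**Lemma 1.** *For every positive integer $H$ there are $\ell\ge2$ and $\kappa\in(0,1)$ for which it is NP-hard to distinguish the following cases for a list $\mathcal E$ of equations.*

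- **(Yes)** *$\mathcal E$ has a $0/1$ solution in which $\mathbf0$ and $\mathbf1$ take the values $0$ and $1$.*
- **(No)** *For all real functions $L_1,\dots,L_\ell$ on the variables with $L_a(\mathbf0)=0$, all $a_0\in[\ell]$ and all $h\in[H]$, a random entry of $\mathcal E$ violates at least one of*

$$\Big|\sum_aL_a(v_a)-b\Big|\le\kappa,\qquad\|hL_{a_0}(v_{a_0})\|\le\kappa,\qquad L_{a_0}(v_{a_0})\ge L_{a_0}(\mathbf1)-1-\kappa\tag{1}$$

*with probability greater than $\kappa$.*

*Moreover, $\mathcal E$ is invariant under permutations of the slots, a third of its entries are the zero equation, and each slot holds $\mathbf1$ with probability $1/(3\ell)$. Every nonspecial variable occurs in a bounded number of entries.*

*Proof.* A Label Cover instance is a bipartite graph with a map $\pi:\Sigma\to\Sigma$ on each edge $uu'$. A labeling satisfies the edge if $\pi$ maps the label of $u$ to that of $u'$. For a suitable constant alphabet and degree bound, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $1/(2H)$ fraction of the edges [3, 9, 15].

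For each edge write down

$$\sum_\sigma x_{u,\sigma}=1,\qquad\sum_\tau x_{u',\tau}=1,\qquad\sum_{\sigma\in\pi^{-1}(\tau)}x_{u,\sigma}+\sum_{\tau'\ne\tau}x_{u',\tau'}=1\quad(\tau\in\Sigma).$$

Pad these equations with $\mathbf0$ to length $\ell=2|\Sigma|$, so that each contains $\mathbf0$. Add copies of the zero equation and of the *unit equation* $\mathbf1+\mathbf0+\dots+\mathbf0=1$ until each of the two forms a third of the list. Then replace every equation by its $\ell!$ orderings. A satisfying labeling gives (Yes).

Suppose that (No) fails, and put $L=L_{a_0}$. Call an equation *good* if all its orderings obey (1). At most an $\ell!\kappa$ fraction are not good. For small $\kappa$, the unit equation is therefore good, and so are all equations of at least half of the edges.

Let $v$ occur in a good equation. Exchanging $v$ and $\mathbf0$ between slots $a$ and $a_0$ shows that $|L_a(v)-L(v)|\le2\kappa$. The unit equation gives $|L(\mathbf1)-1|\le\kappa$, so $L(v)\ge-2\kappa$. Round $L(v)$ to the nearest multiple $y(v)$ of $1/h$, which changes it by at most $\kappa$. If $(3\ell+1)\kappa<1/H$, then $y(v)\ge0$ and $y$ solves all good equations exactly.

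For at least half of the edges, $y$ thus defines probability distributions on the labels of $u$ and $u'$, and $\pi$ maps the first to the second. Labels drawn independently from these distributions satisfy such an edge with probability $\sum_\tau y(x_{u',\tau})^2\ge1/H$. So some labeling satisfies a $1/(2H)$ fraction of the edges. $\square$

### 3.2 The Grid Gadget

Apply Lemma 1 with $H=\lceil10/\epsilon\rceil$. Put $\gamma=\kappa^3/(8+2(\ell+1)^2)$ and fix an integer $d$ with

$$d\ge\frac{8\ell(\ell+1)^2}{\gamma\epsilon},\qquad(1-\gamma)^{d/2}\le\frac\epsilon{20}.$$

A *grid* has the cells $p\in[d]^\ell$ and $t=\ell d^{\ell-1}$ axis-parallel lines. A *filling* $X$ places an entry $v_{p,1}+\dots+v_{p,\ell}=b_p$ of $\mathcal E$ in each cell. A line $c$ in direction $a$ has the *content* $T_c(X)=(v_{p,a})_{p\in c}$. Thus every slot belongs to exactly one line.

Let each $g_c$ be an integer function of $T_c(X)$, written $g_c(X)$. Define the *defect*

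$$s(X)=\sum_cg_c(X)-\sum_pb_p.$$

In the Yes case, adding up the values on each line gives $s=0$. We show that in the No case $s$ must fluctuate. For independent uniform fillings $X,\tilde X$, define the truncated variance

$$V(s)=\tfrac12\,\mathbb E\big[(s(X)-s(\tilde X))^2\,;\ |s(X)-s(\tilde X)|\le3dt\big].$$

A *move* takes a uniform filling $X$ to a filling $X'$ by redrawing the entry of one random cell. The pair $(X,X')$ is exchangeable. The *increment* of the move is $\xi=s(X')-s(X)$. The move is *steep* if $|g_c(X')-g_c(X)|\ge2$ for some $c$. A move that is not steep has $|\xi|\le\ell+1$.

**Lemma 2.** *There is an $\eta>0$, depending only on $\epsilon$, for which the following holds in the No case. If $q\in[\ell+1]$ and $\Pr[\text{the move is steep or }q\nmid\xi]\le\eta$, then*

$$V(s)\ge(1-\epsilon)\frac{q^2t}{12}\qquad\text{and}\qquad\Pr[\xi\ne0]>\eta.$$

*Proof.* In this proof $o(1)$ refers to $\eta\to0$, uniformly in $\mathcal E$ and $g$. Passing from $X$ to $\tilde X$ one cell at a time gives $V(s)\le(3dt)^2d^\ell\Pr[\xi\ne0]$. For small $\eta$, the second assertion therefore follows from the first.

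The same passage shows that, with probability $1-o(1)$, we have $s(X)\equiv s(\tilde X)\pmod q$ and $|g_c(X)-g_c(\tilde X)|\le d$ for all $c$. Fix an $\tilde X$ for which this holds with probability $1-o(1)$ over $X$. Subtract $g_c(\tilde X)$ from $g_c$ and clip the result to $[-d,d]$. This changes $V(s)$ by $o(1)$. Now $V(s)=\operatorname{Var}s$, a move is steep with probability $o(1)$, and $s$ has a fixed residue modulo $q$ with probability $1-o(1)$.

*Decomposing the variance.* For the line $c$ through $p$ in direction $a$, put

$$L_{p,a}(v)=\mathbb E[g_c\mid v_{p,a}=v]-\mathbb E[g_c\mid v_{p,a}=\mathbf0].$$

Then $g_c=\text{const}+\sum_{p\in c}L_{p,a}(v_{p,a})+R_c$, where $R_c$ has mean zero conditionally on any one cell. Two lines share at most one cell, so the $R_c$ are pairwise orthogonal. With $A_p=\sum_aL_{p,a}(v_{p,a})-b_p$, we obtain

$$\operatorname{Var}s=\sum_p\operatorname{Var}A_p+\sum_c\mathbb ER_c^2.\tag{2}$$

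*The residue of $R_c$.* For a set $Q$ of cells, obtain $X^Q$ from $X$ by placing the zero equation in all other cells. This amounts to conditioning on an event of probability at least $3^{-d^\ell}$. Hence, with probability $1-o(1)$, all the $s(X^Q)$ are congruent modulo $q$. In the expression

$$s(X^c)-s(X^\emptyset)-\sum_{p\in c}\big(s(X^{\{p\}})-s(X^\emptyset)\big),$$

the terms $b_p$ cancel, as do all lines other than $c$. Define the integers $z_{p,a}(v_{p,a})=g_c(X^{\{p\}})-g_c(X^\emptyset)$ and put $y_{p,a}=(z_{p,a}(v_{p,a})-L_{p,a}(v_{p,a}))/q$. It follows that, with probability $1-o(1)$,

$$R_c/q\equiv\text{const}+\sum_{p\in c}y_{p,a}\pmod1.\tag{3}$$

*Equidistribution.* Call $p$ *good* if $\operatorname{Var}A_p\le\gamma$. We claim that for good $p$,

$$|\mathbb E\,\mathrm e(hy_{p,a})|\le1-\gamma\qquad(a\in[\ell],\ h\in[H]).\tag{4}$$

Suppose that (4) fails. We test (1) with the functions $L_{p,1},\dots,L_{p,\ell}$ and $a_0=a$.

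- $A_p$ vanishes with probability at least $1/3$. Hence $(\mathbb EA_p)^2\le3\gamma$ and $\mathbb EA_p^2\le4\gamma$.
- Let $y'$ be an independent copy of $y=y_{p,a}$. Then $\mathbb E[1-\cos2\pi h(y-y')]\le2\gamma$. Since $\Pr[y'=0]\ge1/3$, we get $\mathbb E\|hy\|^2\le\gamma$. Therefore $\mathbb E\|hL_{p,a}(v_{p,a})\|^2\le q^2\gamma$.
- A move selects $p$ and puts $\mathbf1$ into slot $a$ with constant probability. Steep moves have probability $o(1)$ and $|g_c|\le d$. Hence $|L_{p,a}(v_{p,a})-L_{p,a}(\mathbf1)|\le1+\kappa$ with probability $1-o(1)$.

By Markov's inequality, (1) fails with probability at most $(4+q^2)\gamma/\kappa^2+o(1)\le\kappa$. This contradicts (No) and proves (4).

If more than $q^2t/\gamma$ cells are not good, (2) proves the lemma. Otherwise, by the choice of $d$, all but $\epsilon t/4$ lines contain at least $d/2$ good cells. On such a line we use (3), (4), the independence of the cells, and the expansion

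$$\|x\|^2=\frac1{12}+\sum_{h\ge1}\frac{(-1)^h\cos2\pi hx}{\pi^2h^2}.$$

They give

$$\frac{\mathbb ER_c^2}{q^2}\ge\mathbb E\|R_c/q\|^2\ge\frac1{12}-\frac{(1-\gamma)^{d/2}}6-\frac1{\pi^2H}-o(1)\ge\frac{1-\epsilon/2}{12}.$$

By (2), $\operatorname{Var}s\ge(1-3\epsilon/4)q^2t/12$. This leaves room for the $o(1)$ lost in clipping. $\square$

### 3.3 The Construction

From now on asymptotic notation refers to $k\to\infty$, and implicit constants depend only on $\epsilon$.

Take $\lfloor k/t\rfloor$ disjoint grids and identify their lines with distinct colors. Leftover colors have empty content. A *state* $X$ is a filling of all grids. Let $\Omega$ be the set of states and $b(X)$ the sum of all right-hand sides in $X$. Put

$$k'=\lfloor k/\ln k\rfloor,\qquad w=\lceil k^{1/3}\rceil,\qquad W=\lceil\ln^8k\rceil.$$

Let $m$ be the largest multiple of $w$ not exceeding $\lfloor k/t\rfloor-k'$. Then $mt=(1-o(1))k$.

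**The tree.** A node of depth $i\le k'$ is a sequence $Y=(c_1,\tau_1,\dots,c_i,\tau_i)$ for which

$$\Omega_Y=\{X\in\Omega:T_{c_j}(X)=\tau_j\text{ for all }j\le i\}$$

is nonempty. The colors $c_1,\dots,c_i$, which need not be distinct, are *frozen* at $Y$. A *random child* of $Y$ is $(Y,c,T_c(X))$, for independent uniform $c\in[k]$ and $X\in\Omega_Y$.

The leaves have depth $k'$. At a leaf, the first $m$ grids without a frozen color are *active*. Under the uniform distribution on $\Omega_Y$, all grids are independent and the active ones are uniformly filled.

**The sequence of states.** A *round* at a leaf $Y$ is generated as follows. Draw $X\in\Omega_Y$ uniformly and draw an independent move for each active grid. Apply these $m$ moves in uniformly random order, and list the state after each move. Every listed state is uniform in $\Omega_Y$ and independent of the order. An *epoch* consists of $k^2W$ independent rounds.

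We now define lists of states recursively.

- A *pass* of a leaf lists all epochs, with multiplicities proportional to their probabilities.
- A *run* of a node consists of $k^2|\Omega|$ consecutive copies of its pass.
- A *pass* of an inner node lists runs of its children, with multiplicities proportional to the probabilities of a random child.

For fixed $k$, the multiplicities can be chosen so that all passes at a given depth have the same polynomial length. Indeed, $|\Omega_Y|$ is a product of constantly many factors, each counting the entries of $\mathcal E$ with prescribed variables in prescribed slots. A factor is bounded if a nonspecial variable is prescribed, and otherwise it is one of at most $3^\ell$ numbers. So the numbers $|\Omega_Y|$ have a polynomially bounded common multiple.

Let $X_1,X_2,\dots$ be a run of the root, and call its indices *visits*. The leaf $Y$ and the state $X$ of a uniform visit have the following distribution:

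$$X\in\Omega\text{ and }c_1,\dots,c_{k'}\in[k]\text{ are independent and uniform, and }\tau_j=T_{c_j}(X).\tag{5}$$

In particular, all states are visited equally often.

**The intervals.** Each visit receives an offset $\delta_i\in\mathbb Z^k$, starting from $\delta_1=0$. If $i$ and $i+1$ lie in one round, obtain $\delta_{i+1}$ from $\delta_i$ by adding $1$ to the colors of the grid that moved. Otherwise, take the deepest node $Y$ such that both visits lie in one run of $Y$, and add $d$ to every color not frozen at $Y$. During a run of any node, its frozen colors therefore keep both their contents and their offsets.

Place visit $i$ at position $P_i=\sum_c\delta_{i,c}+b(X_i)$. These positions increase strictly: a move changes $b$ by at most $1<t$, and always $0\le b\le dk/\ell<d(k-k')$. Let $n$ be the last position. For every pair $i<j$ with $X_i=X_j$, create the interval $(P_i,P_j]$ with requirement vector $\delta_j-\delta_i$. This completes the reduction.

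An *answer function* is a map $F:\Omega\to\mathbb Z^k$ with $\sum_cF_c(X)=b(X)$. An *$F$-chain* is a set of visits along which $F(X_i)+\delta_i$ is coordinatewise nondecreasing. Its *density* in a list is the fraction of the list's visits that it contains.

**Lemma 3.** *In the Yes case the instance is feasible. In either case, if a coloring satisfies an $\alpha$ fraction of the intervals, then some answer function $F$ has an $F$-chain of density at least $\alpha$.*

*Proof.* Given a solution of $\mathcal E$, let $F_c(X)\in[0,d]$ be the sum of the values on line $c$. This is an answer function, and a move changes each $F_c$ by at most one. The vectors $N_i=F(X_i)+\delta_i$ are therefore nonnegative and nondecreasing, with coordinate sums $P_i$. A coloring with counts $N_i$ on $[P_i]$ exists and satisfies all intervals.

Conversely, let a coloring have counts $N_i$ on $[P_i]$. An interval $(P_i,P_j]$ is satisfied exactly when $N_i-\delta_i=N_j-\delta_j$. Let $F(X)$ be the most frequent value of $N_i-\delta_i$ among the $M$ visits to $X$, and suppose it occurs $M_X$ times. The satisfied fraction of the intervals belonging to $X$ is at most $(M_X-1)/(M-1)\le M_X/M$. The visits with $N_i-\delta_i=F(X_i)$ form the required chain. $\square$

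### 3.4 Reducing to Products

A *product* at a leaf $Y$ is a map $g:\Omega_Y\to\mathbb Z^k$ in which each $g_c$ depends only on $T_c$. An $F$-chain is *close to $g$* if $F(X)$ and $g(X)$ differ in at most $3\ln^2k$ coordinates at each of its states.

The next lemma plays the role of the local structure theorems for direct product tests [7, 12]. Because colors are frozen one after another, it admits a short proof in the style of online-to-batch conversion in learning [14].

**Lemma 4.** *For every answer function $F$ there are products $g^Y$ at the leaves such that every $F$-chain has density at most $2/k+\mathbb E_Y\alpha_Y$. Here $Y$ is distributed as in (5), and $\alpha_Y$ is the largest density, in a pass of $Y$, of an $F$-chain close to $g^Y$.*

*Proof.* For a node $Y$ of depth $i$ and $f\in\mathbb Z^i$, consider the chains in a pass of $Y$ whose states obey $F_{c_j}(X)=f_j$ for all $j\le i$. Let $\alpha(Y,f)$ be their largest density.

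During a run of a child $Y'=(Y,c,\tau)$, the value $F_c$ is nondecreasing along any chain. It takes at most $|\Omega|$ values, so it changes inside at most $|\Omega|$ passes. Hence

$$\alpha(Y,f)\le k^{-2}+\mathbb E_{Y'}\max_{f'\in\mathbb Z}\alpha(Y',(f,f')).$$

Going down the tree, assign to each node $Y'$ a maximizing value $f(Y')$, given the values of its ancestors. Let $Y_0,\dots,Y_{k'}=Y$ be the path to a leaf. Say that $X\in\Omega_Y$ *survives* if $F_{c_j}(X)=f(Y_j)$ for all $j\in[k']$. At a loss of $k'/k^2\le1/k$, it suffices to consider chains of surviving states in the passes of the leaves.

For $0\le i<k'$, define $g^i_c(X)=f(Y_i,c,T_c(X))$. Let $g^Y_c(X)$ be the most frequent of these $k'$ values, taking the smallest in case of a tie. Let $\lambda_i$ be the fraction of colors at which $g^i(X)$ and $F(X)$ differ.

Under (5), conditionally on $X,c_1,\dots,c_i$, the next survival condition holds with probability $1-\lambda_i\le\exp(-\lambda_i)$. It follows that

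$$\mathbb E\Big[\exp\Big(\sum_i\lambda_i\Big);\ X\text{ survives}\Big]\le1.$$

So at most a $1/k$ fraction of all visits survive and have $\sum_i\lambda_i>\ln k$. Wherever $g^Y(X)$ differs from $F(X)$, at least half of the $g^i(X)$ do too. Every other surviving visit therefore has at most $2k\ln k/k'\le3\ln^2k$ differences. $\square$

A pass of a leaf is a list of epochs. Theorem 2 thus follows from Lemmas 1, 3 and 4 together with the next statement.

**Lemma 5.** *In the No case, fix a leaf $Y$, an answer function $F$ and a product $g$. In a random epoch, the largest density of an $F$-chain close to $g$ has expectation at most*

$$\frac{1+o(1)}{1-\epsilon}\sqrt{\frac6{\pi k}},$$

*uniformly in $\mathcal E,Y,F$ and $g$.*

The proof occupies the next two subsections. There, *chain* means an $F$-chain close to the given $g$, and *whp* means with probability $1-k^{-\omega(1)}$. An epoch has polynomially many visits in $k$, so we may take union bounds over its visits and pairs of visits. We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [11].

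### 3.5 The Defect of a Product

**Making $g$ bounded.** Let $\mu_c$ be an integer median of $g_c$ on $\Omega_Y$. Let $D$ be the least nonnegative integer with

$$\sum_c\Pr[|g_c-\mu_c|>D]\le\ln^4k.$$

Suppose that $D\ge1$, and let $X,\tilde X\in\Omega_Y$ be independent and uniform. Then

$$\Pr[g_c(\tilde X)\le g_c(X)-D]\ge\tfrac14\Pr[|g_c-\mu_c|\ge D].$$

By the minimality of $D$, these probabilities sum to at least $\frac14\ln^4k$. The grids are independent and have $t$ colors each. So whp more than $6\ln^2k$ coordinates of $g$ fall by at least $D$ from $X$ to $\tilde X$.

This applies to any two visits in different rounds. If both belong to a chain, one of these falls is also a fall of $F$, so the corresponding offset rises by at least $D$. Between rounds at distance $i\ge1$, an offset rises by at most $2di$. Hence whp, for every chain,

$$\text{distinct rounds met by the chain are at least }D/(2d)\text{ apart.}\tag{6}$$

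This is trivially true for $D=0$. If $D>k$, then (6) bounds the density by $O(1/k)$, and Lemma 5 holds.

Assume that $D\le k$. From now on $g_c$ denotes the function clipped to $[\mu_c-D,\mu_c+D]$. Whp, clipping changes at most $2\ln^4k$ coordinates at each visit. At every visit of a chain, the vector

$$u(X)=F(X)-g(X)$$

then has at most $\rho=3\ln^4k$ nonzero coordinates. Define the total defect

$$S(X)=\sum_cg_c(X)-b(X)=-\sum_cu_c(X).$$

It ranges over an interval of length $O(k^2)$. It is the sum of the defects $s_1,\dots,s_m$ of the active grids and an independent term. Let $\xi_j$ be the increment of the move of grid $j$.

**Steep moves are rare.** Suppose that the average probability of a steep move, over the active grids, is at least $1/w$. By exchangeability, a round then has in expectation at least $m/(2w)$ moves that lower some $g_c$ by two or more. The order is random, so whp every $\lceil w\ln^5k\rceil$ consecutive moves include more than $2\rho$ of these.

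If such a move lies between two visits of a chain in the same round, the offset of $c$ rises by only one. So $u_c$ is nonzero at one of the two visits. Different moves concern different colors. A chain therefore has $O(w\ln^5k)$ visits per round, which is density $o(k^{-1/2})$. We may thus assume that the average probability of a steep move is below $1/w$.

**The period.** Put $\eta'=\epsilon\eta/(4(\ell+1))$. Call $y\in[\ell+1]$ *frequent* if the average of $\Pr[\xi_j=y]$ over the active grids is at least $\eta'$.

Consider the event that a move is steep, or that $|\xi_j|$ is neither zero nor frequent. Its average probability is at most $1/w+2(\ell+1)\eta'\le\epsilon\eta$. So it has probability at most $\eta$ in at least $(1-\epsilon)m$ grids. By the second assertion of Lemma 2, applied with $q=1$, a frequent value exists. Let $q$ be the greatest common divisor of the frequent values. The first assertion gives

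$$\sum_jV(s_j)\ge(1-\epsilon)^2q^2tm/12.\tag{7}$$

Call a nonempty set $A$ of active grids *balanced* if, for every frequent $y$, the average of $\Pr[\xi_j=y]$ over $A$ is at least $\eta'/2$. Write $s_A=\sum_{j\in A}s_j$ and $\xi_A=\sum_{j\in A}\xi_j$.

**Lemma 6.** *For every balanced $A$ and every integer $x$:*

*(a) $\Pr[s_A=x]$ and $\Pr[\xi_A=x]$ are $O(|A|^{-1/2})$.*

*(b) $2\Pr[\xi_A=0]-\Pr[\xi_A=q]-\Pr[\xi_A=-q]=O(|A|^{-3/2})$.*

*(c) $\Pr[x\le S<x+q]\le\sigma^*$, where $\sigma^*=\frac{1+o(1)}{1-\epsilon}\sqrt{6/(\pi k)}$.*

*Proof.* Put $\varphi_j(\theta)=\mathbb E\,\mathrm e(\theta s_j)$ and $\psi_j(\theta)=\mathbb E\,\mathrm e(\theta\xi_j)$. Given the cell selected by a move and all other entries, the old and new defects are independent and identically distributed. Hence $\psi_j\ge|\varphi_j|^2$, by Jensen's inequality. Moreover,

$$1-\psi_j(\theta)\ge8\sum_{y\text{ frequent}}\Pr[\xi_j=y]\,\|y\theta\|^2.$$

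The number $q$ is an integer combination of the frequent values with bounded coefficients. So for some constant $\beta>0$,

$$\prod_{j\in A}|\varphi_j(\theta)|^2\le\prod_{j\in A}\psi_j(\theta)\le\exp(-\beta|A|\,\|q\theta\|^2).\tag{8}$$

Fourier inversion on $[-\frac12,\frac12]$ gives (a). It also gives (b), where the integrand has the additional factor $2-2\cos2\pi q\theta=O(\|q\theta\|^2)$.

The probability in (c) is at most

$$\int_{-1/2}^{1/2}\Big|\frac{\sin\pi q\theta}{\sin\pi\theta}\Big|\prod_{j=1}^m|\varphi_j(\theta)|\,d\theta.$$

For $|\theta|>m^{-1/4}$, the first factor is $O(m^{1/4}\|q\theta\|)$. By (8), this region contributes $O(m^{-3/4})$. For $|\theta|\le m^{-1/4}$, the first factor is at most $q$, and with an independent copy $\tilde s_j$ of $s_j$ we have

$$|\varphi_j(\theta)|^2=\mathbb E\cos2\pi\theta(s_j-\tilde s_j)\le1-(1-o(1))4\pi^2\theta^2V(s_j).$$

This region contributes at most $(1+o(1))\,q\,(2\pi\sum_jV(s_j))^{-1/2}$. Now apply (7); the factor $q$ cancels. $\square$

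### 3.6 Counting the Visits of a Chain

Cut each round into *blocks* of $w$ consecutive moves, together with the visits they produce. A *band* is a set of $B=\lceil\ln^{13}k\rceil$ consecutive integers. For a block and a band $J$, let $\Phi(J)$ be the length of the longest nonincreasing subsequence of $S$ in the block with all values in $J$. For a round, let $Z(J)$ be the sum of $\Phi(J)$ over its blocks.

**Lemma 7.** *Every band has $\mathbb EZ(J)\le m\sigma^*+o(\sqrt k)$. Whp, $Z(J)\le\sqrt k\ln^2k$ for all bands.*

*Proof.* Whp the order of the round has two properties. Every set of at least $\ln^2k$ consecutive grids is balanced, and in every block the probabilities of a steep move sum to at most $\ln^2k$. Fix such an order. The increments are still independent, and each visited state is still uniform.

*One block.* Let $S_1,\dots,S_w$ be the values of $S$ in a block, and put

$$\Gamma(x)=\max_{j\le w}\Big|\sum_{i\le j}\big(1[S_i=x]-1[S_i=x+q]\big)\Big|.$$

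Let $x_0=\min J$. A nonincreasing subsequence uses its different values during disjoint time intervals. In each of these intervals, replace the value by its representative modulo $q$ in $[x_0,x_0+q)$. This changes the number of occurrences by at most $2\sum_{x\in J}\Gamma(x)$. Therefore

$$\Phi(J)\le|\{i:x_0\le S_i<x_0+q\}|+2B\sum_{x\in J}\Gamma(x).\tag{9}$$

For a time interval $K\subseteq[w]$,

$$\sum_{x\in\mathbb Z}\Big(\sum_{i\in K}\big(1[S_i=x]-1[S_i=x+q]\big)\Big)^2=\sum_{i,j\in K}\big(2\cdot1[S_i=S_j]-1[|S_i-S_j|=q]\big).$$

Apply Lemma 6(b) when $|i-j|\ge\ln^2k$ and the trivial bound otherwise. The expectation is then $O(|K|\ln^2k)$. As in the Rademacher–Menshov inequality, split each prefix into $O(\ln k)$ dyadic intervals and apply Cauchy–Schwarz. This gives $\mathbb E\sum_x\Gamma(x)^2=O(w\ln^4k)$.

Next we bound the support of $\Gamma$. Replace the increments of steep moves by zero. The resulting increments are independent, symmetric and bounded. By Doob's inequality, their largest absolute partial sum $M$ has $\mathbb EM^2=O(w)$. The number $G$ of steep moves in the block has $\mathbb EG^2=O(\ln^4k)$. The block takes at most $(G+1)(2M+1)$ distinct values, so the support of $\Gamma$ has expected size $O(\sqrt w\ln^2k)$. Cauchy–Schwarz now yields

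$$\mathbb E\sum_{x\in\mathbb Z}\Gamma(x)=O(w^{3/4}\ln^3k).\tag{10}$$

*The mean.* The active grids outside the block form a balanced set, since $w=o(m)$. Their defects translate $S_1,\dots,S_w$ by a common independent amount. By Lemma 6(a) and (10), $\mathbb E\Gamma(x)=O(k^{-1/2}w^{3/4}\ln^3k)$ for each $x$. Summing (9) over the blocks and using Lemma 6(c), we get

$$\mathbb EZ(J)\le m\sigma^*+O(\sqrt k\,B^2w^{-1/4}\ln^3k)=m\sigma^*+o(\sqrt k).$$

*The tail.* The quantity $\max_JZ(J)$ does not change when $S$ is translated. We may therefore replace $S$ by the partial sums of the increments. By (9) and (10), each block has $\sum_J\mathbb E\Phi(J)=O(w)$, where the sum is over all bands.

Fix $J$ and condition on the increments up to some block boundary. Consider a later block, separated from this boundary by $i\ge1$ blocks. By Lemma 6(a), the sum of the increments in between takes any given value with probability $O((iw)^{-1/2})$. So the conditional expectation of $\Phi(J)$ in that block is $O(\sqrt{w/i})$. The conditional expectation of the whole remaining contribution to $Z(J)$ is at most

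$$w+\sum_{i\le m/w}O(\sqrt{w/i})\le C\sqrt k$$

for a constant $C$. A single block contributes at most $w\le\sqrt k$. By Markov's inequality, whenever the running total passes a multiple of $(2C+1)\sqrt k$, it passes the next with conditional probability at most $1/2$. Thus whp $Z(J)\le\sqrt k\ln^2k$. Only $O(k^2)$ bands can be met, and a union bound finishes the proof. $\square$

*Proof of Lemma 5.* Call a visit *dirty* if $u$ has at most $\rho$ nonzero coordinates there and one of them belongs to a grid of the visit's block. The state is independent of the order of the round. So the expected density of dirty visits is at most $\rho w/m=o(k^{-1/2})$. We delete them from the chain.

Take two remaining visits of the chain in one block. For colors in the grids of that block, $u_c=0$ at both visits. Every other color has the same content and offset at both, so $u_c$ cannot decrease. Hence $S=-\sum_cu_c$ is nonincreasing along the chain within each block. In a round, the chain therefore has at most $Z(J)$ visits with $S\in J$.

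Cut the epoch into $k^2$ *windows* of $W$ rounds. Apply Hoeffding's inequality to the independent variables $\min\{Z(J),\sqrt k\ln^2k\}$ of a window, with deviation $W\sqrt k/\ln k$. The failure probability is at most $\exp(-2\ln^2k)$. By Lemma 7 and a union bound, whp the following holds for every chain, window and band $J$:

$$\text{the chain has at most }W(m\sigma^*+o(\sqrt k))\text{ visits in the window with }S\in J.\tag{11}$$

It remains to show that a chain needs only $1+o(1)$ bands per window on average. Consider two of its visits whose rounds are at distance $i\ge0$. From the earlier to the later, each $u_c$ falls by at most $2D+2d(i+1)$, and at most $2\rho$ coordinates change. So $S$ rises by at most

$$4\rho\,(D+d(i+1)).\tag{12}$$

In each window met by the chain, select one of its visits with largest $S$ and one with smallest $S$. By (6) and $D\le k$, the number of selected visits multiplied by $D$ is $O(k^2W)$. By (12), the rises of $S$ between consecutive selected visits total $O(\rho k^2W)$. The range of $S$ has length $O(k^2)$, so the falls obey the same bound.

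Let $\omega$ be the difference between the two selected values of a window. Summing over the windows, we obtain

$$\sum\omega=O(\rho k^2W)=O(k^2\ln^{12}k)=o(Bk^2).$$

The values of the chain in a window are covered by at most $1+\omega/B$ bands. Hence $(1+o(1))k^2$ pairs of a window and a band cover the whole chain. The epoch has $k^2Wm$ visits, so (11) bounds the density by $(1+o(1))\sigma^*$. The deleted visits and the exceptional events add $o(k^{-1/2})$ to the expectation. This proves Lemma 5, and with it Theorem 2. $\square$

## 4 Maximum Coloring

We now drop the promise of feasibility. A coloring *meets $I$ within $\Delta$* if each color count in $I$ differs from its requirement by at most $\Delta$.

**Theorem 3.** *Assume ETH, and fix $\epsilon>0$ and an integer $\Delta\ge0$. No polynomial-time algorithm finds, for every unweighted two-color instance, a coloring that meets $\Omega(|\mathrm{OPT}|^{1/2+\epsilon})$ intervals within $\Delta$. Here $|\mathrm{OPT}|$ is the largest number of intervals that can be satisfied exactly.*

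We use a theorem of Dinur and Manurangsi [8, Theorem 1]. Consider $N$ variables with labels in $[A]$, and a set of allowed label pairs for every pair of variables. Under ETH, no algorithm polynomial in $NA$ distinguishes satisfiable instances from those in which every labeling satisfies less than a $2^{(\log N)^{2/3}}/N$ fraction of the constraints. Our reduction replaces allowed pairs by equations in two variables, in the spirit of Feige and Reichman [10].

*Proof.* Put $\rho=\lceil2/\epsilon\rceil$, $g=2\rho+1$ and $Q=g((NA)^g+\Delta+A)+1$. Number the pairs $(u,\sigma)\in[N]\times[A]$ from $1$ to $NA$, and give pair number $i$ the code

$$h(u,\sigma)=\sum_{j=1}^gi^jQ^j.$$

A sum of at most $g$ codes is a multiple of $Q$. Its digits in base $Q$ are the first $g$ power sums of the numbers involved. By Newton's identities, the sum determines the multiset of pairs.

Let $C=A+\max h$. For $u<v$ and each allowed pair $(\sigma,\tau)$, create the interval $(3Cu+\sigma,\,3Cv+\tau]$. Require

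$$C(v-u)+h(v,\tau)-h(u,\sigma)$$

positions of color 1, and color 2 on the rest. Both requirements are nonnegative, and the instance has polynomial size.

Given a satisfying labeling, color the intervals that it selects for $(1,2),\dots,(N-1,N)$ as required. The requirements telescope, so all $\binom N2$ selected intervals are satisfied.

Conversely, fix a coloring. Form a multigraph on $[N]$ with one edge for each interval met within $\Delta$, and let $E$ be its edge set. Each edge carries a label at each end. Let $y_u$ be the number of positions of color 1 in $[3Cu]$, minus $Cu$. Every edge obeys

$$|y_v-y_u-h(v,\tau)+h(u,\sigma)|\le\Delta+A.$$

Sum these relations around a cycle of length at most $g$. The codes at which the cycle enters its vertices and the codes at which it leaves them have sums differing by less than $Q$. The sums are therefore equal, and so are the two multisets. Thus the two cycle edges at each vertex carry the same label there. In particular, there are no parallel edges.

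Now apply ball growing [4]. Choose a nonisolated vertex, and let $e_i$ count the edges inside the ball of radius $i$ around it. Since $e_1\ge1$ and $e_{\rho+1}\le N^2$, some $i\in[\rho]$ has $e_{i+1}\le N^{2/\rho}e_i$. Remove the ball of radius $i$, which destroys at most $e_{i+1}$ edges, and repeat. The removed balls together contain at least $N^{-2/\rho}|E|$ edges.

In each ball take a breadth-first tree, and give every nonroot vertex the label that its parent edge carries there. Label all other vertices arbitrarily. A non-tree edge of a ball closes a cycle of length at most $g$ that contains the parent edges of both its ends. Its constraint is therefore satisfied. So the labeling satisfies at least $N^{-2/\rho}|E|-N$ constraints.

In the negative case of [8], this gives $|E|\le N^{1+\epsilon+o(1)}$ for every coloring. In the satisfiable case, an algorithm as in the theorem would achieve $|E|=\Omega(N^{1+2\epsilon})$. It would distinguish the two cases for all large $N$, and bounded $N$ can be handled by enumeration. $\square$

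## References

1. Althaus, E., Canzar, S., Elbassioni, K., Karrenbauer, A., Mestre, J.: Approximating the interval constrained coloring problem. In: SWAT, pp. 210–221 (2008)
2. Althaus, E., Canzar, S., Emmett, M.R., Karrenbauer, A., Marshall, A.G., Meyer-Baese, A., Zhang, H.: Computing H/D-exchange speeds of single residues from data of peptic fragments. In: ACM SAC, pp. 1273–1277 (2008)
3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)
4. Awerbuch, B.: Complexity of network synchronization. J. ACM 32(4) (1985)
5. Byrka, J., Karrenbauer, A., Sanità, L.: The interval constrained 3-coloring problem. In: LATIN (2010). arXiv:0907.3563
6. Canzar, S., Elbassioni, K., Elmasry, A., Raman, R.: On the approximability of the maximum interval constrained coloring problem. Discrete Optimization 27, 57–72 (2018)
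7. Dinur, I., Livni Navon, I.: Exponentially small soundness for the direct product Z-test. Theory of Computing 19(3), 1–56 (2023)
8. Dinur, I., Manurangsi, P.: ETH-hardness of approximating 2-CSPs and directed Steiner network. In: ITCS (2018). arXiv:1805.03867
9. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45(4) (1998)
10. Feige, U., Reichman, D.: On systems of linear equations with two variables per equation. In: APPROX-RANDOM (2004)
11. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
12. Impagliazzo, R., Kabanets, V., Wigderson, A.: New direct-product testers and 2-query PCPs. SIAM J. Comput. 41(6) (2012)
13. Komusiewicz, C., Niedermeier, R., Uhlmann, J.: Deconstructing intractability: a case study for interval constrained coloring. In: CPM, pp. 207–220 (2009)
14. Littlestone, N.: From on-line to batch learning. In: COLT (1989)
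15. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998)
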